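# Randomized Projection Methods for Semi-definite Programming Cannot Beat √N Iterations, with application to the Peng-Wei SDP

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

Renegar's first-order methods and interior point methods use the linear constraints of a semidefinite program (SDP) in the same way: they project onto the constraint subspace in an inner product of their choice. We prove that every such method needs $\Omega(\sqrt N/\log^{14}N)$ projections to make constant relative progress on an $N\times N$ SDP. The method may be randomized, may choose an arbitrary new inner product for each projection, receives exact answers, and has unlimited computing power. The classical $\sqrt N$ iteration bound of interior point methods is therefore optimal in this model, up to logarithmic factors. The lower bound also holds for the Peng-Wei SDP with a graph Laplacian cost and linear side constraints.

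## 2 Introduction

Renegar [17] showed that an SDP can be solved with about $\mathrm{diam}\cdot\sqrt{\log N}/\epsilon$ orthogonal projections, where diam bounds the diameters of the level sets. Eisenach and Liu [8] applied his scheme to the Peng-Wei clustering SDP. Li [13] lowered their iteration bound by changing the inner product used for projection, and also brought in a randomized subroutine. This raises a general question: how few projections suffice when both devices, rescaling and randomization, are used without restriction?

Interior point methods rescale at every step and need about $\sqrt N$ projections [15, 16]. Other rescalings do better on special problems, such as $\ell_\infty$ regression [3, 9]. Lee and Sidford [12] use randomly estimated weights to replace the number of inequalities of a linear program by its rank, and Song and Zhang [20] give a matrix version of their barrier.

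The closest published lower bounds that we know cover narrower classes of methods. Some apply to interior point methods of a prescribed form [1, 6, 21]. Others allow only matrix-vector products [5, 7, 19] or local information about an unknown function [3]. None allows the exact solution of arbitrary weighted linear systems. We prove a nearly tight bound with that oracle, against randomized methods.

The hard instance hides a chain of rank-one matrices in a random subspace, and each projection uncovers only $O(\log N)$ links of the chain. The difficulty is that an exact answer to an ill-conditioned system also leaks information about distant links. Our bound on the leak from one answer is already about $\sqrt N$ bits, which is all that we can afford in total. The main step, Lemma 9, shows that these leaks do not accumulate.

Chain constructions go back to Nemirovski and Yudin [14], and planted vectors were used for query lower bounds in [19]. Replacing a random subspace by a circular cone, as in Lemma 5, is in the spirit of Gordon [11].

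The paper is organized as follows. Section 3 defines the model and states the theorem. Section 4 builds the hard SDP. Section 5 describes what an algorithm knows after a sequence of projections. Section 6 proves the lower bound and applies it to the Peng-Wei SDP.

### 2.1 Notation

$\langle A,B\rangle=\mathrm{Tr}(A^TB)$. The Euclidean or Frobenius norm is $\|\cdot\|$, the operator norm is $\|\cdot\|_{op}$, and the nuclear norm is $\|\cdot\|_*$. The letters $C,c$ denote positive absolute constants that may change from line to line.

We take $n\equiv1\pmod4$ large. The space $E$ of traceless symmetric $n\times n$ matrices then has even dimension $D=2d$. A list $H$ of $t$ elements of $E$ is treated as a matrix with $t$ columns, so $H\theta\in E$ and $H^TB\in\mathbb R^t$. For a unit vector $p$, let $\hat p=pp^T-I/n\in E$. The uniform probability measure on the sphere is $dp$.

We use Gaussian and spherical concentration for Lipschitz functions. We also use the Hanson-Wright inequality [18]: for a standard Gaussian $\xi$, with probability at least $1-2e^{-x}$,
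$$|\xi^TB\xi-\mathrm{Tr}B|\le C(\sqrt x\|B\|+x\|B\|_{op}).$$

## 3 Problem Formulation

Let $F\succ0$ and let $\mathcal V$ be a subspace of the symmetric $N\times N$ matrices. Consider
$$\text{minimize }\langle L,X\rangle\quad\text{subject to }X\in F+\mathcal V,\quad X\succeq0.\tag{1}$$
As in [13, 17], the relative error of a feasible $X$ is
$$\frac{\langle L,X\rangle-\text{opt-val}}{\langle L,F\rangle-\text{opt-val}}.$$

**Projection methods.** A *query* consists of a positive definite operator $Q$ on the matrix space and a matrix $g$. Its *answer* and *residual* are
$$z=\arg\min_{z\in\mathcal V}\ \tfrac12\langle z,Qz\rangle-\langle g,z\rangle,\qquad u=Qz-g\in\mathcal V^\perp.$$
Thus $z$ is the projection of $Q^{-1}g$ onto $\mathcal V$ in the inner product $Q$. A *projection method* knows $L$, $F$ and $\dim\mathcal V$, and learns about $\mathcal V$ only through queries. Its queries and output are arbitrary measurable functions of this data, the earlier answers and its random coins.

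**Theorem 1.** *For every large $N$ there is a distribution over problems (1) with $F=I$ such that:*

1. *Every feasible $X$ satisfies $\mathrm{Tr}X=N$ and $X\preceq(1+\sqrt N)I$.*
2. *If a randomized projection method makes at most $c\sqrt N/\log^{14}N$ queries, then with probability $1-o(1)$ its output is infeasible or has relative error $1-o(1)$.*

The barrier method reaches relative error $\epsilon$ on every problem with $F=I$ and property 1 using $O(\sqrt N\log(N/\epsilon))$ queries [16, Section 2.4]. So the theorem is tight up to logarithmic factors. Property 1 also gives $\mathrm{diam}=O(N^{3/4})$. Hence no rescaling or randomization can bring the exponent of diam in Renegar's bound below $2/3$.

**Other forms of access.** Suppose the constraints are written $\mathcal A(X)=\mathbf b$, where $\mathcal A^*$ is a uniformly random isometry onto $\mathcal V^\perp$. Then products with $\mathcal A$ or $\mathcal A^*$, and solves with $\mathcal AQ^{-1}\mathcal A^*$, can each be simulated by $O(1)$ queries. Indeed, the isometry can be sampled one direction at a time as needed, and projecting a Gaussian supplies a fresh direction in $\mathcal V^\perp$. The solution of $\mathcal AQ^{-1}\mathcal A^*y=r$ is $\mathcal Au$, where $u$ is the residual of the query $(Q,-Q\mathcal A^*r)$. The theorem therefore covers these operations too.

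## 4 SDP Construction

Set
$$K=\Big\lfloor\frac{\sqrt n}{\log^{10}n}\Big\rfloor,\quad T=\Big\lfloor\frac K{\log^4n}\Big\rfloor,\quad J=K\log^2n,\quad s=K\log^3n,$$
$$\Lambda=\sqrt{n/K},\quad w=\lceil10\log n\rceil,\quad\kappa=\frac{s\log^2n}{n}.$$
Here $K$ is the length of the chain and $T$ is the number of queries. Substitution gives
$$\kappa s^2,\ \ \Lambda\kappa s^{3/2},\ \ s^{3/2}/\Lambda,\ \ s^2/\sqrt n\ =\ O(K),\qquad\Lambda\kappa=o(1),\qquad s\le\Lambda^2.\tag{2}$$

**The hidden chain.** Draw independent uniform unit vectors $p_l,q_l\in\mathbb R^n$ for $0\le l\le K$. We call them *spikes*, and we call the pair $(p_l,q_l)$ *link* $l$. Put
$$y_l=\hat p_l+\hat q_l,\qquad a_l=\hat p_l-\hat q_l,$$
so that $\langle y_l,a_l\rangle=0$.

For $1\le\tau\le K$, *bond* $\tau$ joins links $\tau-1$ and $\tau$. Let $c_\tau$ and $v_\tau$ be the normalized sum and difference of $y_{\tau-1}/\|y_{\tau-1}\|$ and $a_\tau/\|a_\tau\|$. They are orthonormal. Define the operator on $E$
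$$S_\tau=I+(\Lambda-1)c_\tau c_\tau^T+(\Lambda^{-1}-1)v_\tau v_\tau^T,\qquad\det S_\tau=1.$$
Multiply these operators from the ends of the chain inward, $S=S_1S_KS_2S_{K-1}\cdots$. Let $V=SV_0$, where $V_0\subset E$ is an independent uniform $d$-dimensional subspace. The hard problem is
$$\text{maximize }\langle y_0,Y\rangle\quad\text{subject to }Y\in V,\quad-I\preceq Y\preceq\sqrt n\,I.\tag{3}$$

This is (1) with $X=\mathrm{blockdiag}(I+Y,\ I-Y/\sqrt n)$, padded by an identity block of bounded size to reach a given $N$. The subspace $\mathcal V$ is the image of $V$ under a known injective map. So a query to $\mathcal V$ is a query to $V$, and we work in $E$ from now on.

The *depth* of link $l$, and of its spikes, is $\min(l,K-l)$. The depth of a bond is the smaller depth of its two links. Let $S^{[f]}$ be the final part of the product $S$, consisting of the bonds of depth at least $f$.

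The *coherence* of a configuration of spikes is $\max_p\sum_{p'\ne p}|\langle\hat p,\hat p'\rangle|$. With probability $1-o(1)$,
$$\langle p,p'\rangle^2\le10\log n/n\quad\text{for all distinct spikes.}\tag{4}$$
Under (4), the coherence is $O(K\log n/n)$, and $\|\sum_ppp^T\|_{op}\le2$ by Gershgorin's theorem.

**Peeling.** To compute $(S^{[f]})^{-1}z$, apply the operators $S_\tau^{-1}$ one at a time. Let $z^\tau$ be the vector just before $S_\tau^{-1}$ is applied. Define the *coefficients*
$$\alpha_\tau=\langle c_\tau,z^\tau\rangle,\qquad\beta_\tau=\Lambda\langle v_\tau,z^\tau\rangle.$$
Then
$$\begin{aligned}S_\tau^{-1}z^\tau&=z^\tau+(1-\Lambda^{-1})(\beta_\tau v_\tau-\alpha_\tau c_\tau),\\ \|S_\tau^{-1}z^\tau\|^2&=\|z^\tau\|^2+(1-\Lambda^{-2})(\beta_\tau^2-\alpha_\tau^2).\end{aligned}\tag{5}$$
Computing $(S^{[f]})^Tu$ is the same process with $c_\tau$ and $v_\tau$ exchanged. We write its coefficients as $\alpha^*_\tau,\beta^*_\tau$. Every statement about peeling has this dual version.

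**Lemma 2.** *Suppose the coherence is at most $\chi$, where $1/n\le\chi\le\kappa$. Then $2c_\tau$ and $2v_\tau$ are combinations of $y_{\tau-1},a_\tau$ with coefficients $(1,\pm1)+O(\chi)$.*

*Let $\mathbf b=(\alpha_\tau,\beta_\tau)_\tau$ and $\mathbf b^0=(\langle c_\tau,z\rangle,\Lambda\langle v_\tau,z\rangle)_\tau$. Then*
$$\mathbf b=\mathbf b^0+\mathsf D\mathsf N\mathbf b,\tag{6}$$
*where $\mathsf D$ multiplies the $\beta$ entries by $\Lambda$, and $\mathsf N$ has absolute row and column sums $O(\chi)$. In particular $\|\mathbf b\|\le2\|\mathbf b^0\|$ in every $\ell_p$ norm. Every final part of $S$, and its inverse, has operator norm at most $n$.*

*Proof.* The vectors $y_l/\sqrt2,a_l/\sqrt2$ have a Gram matrix that differs from $I$ by absolute row sums $O(\chi)$. This gives the first claim. Summing (5) gives (6), where the nonzero entries of $\mathsf N$ are $\pm(1-\Lambda^{-1})$ times inner products between vectors of different bonds. Since $\Lambda\chi=o(1)$, the bound on $\mathbf b$ follows. Now (5) bounds the peeled vector by $CK\Lambda\|z\|\le n\|z\|$, and the dual version bounds the transpose. □

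**Existence of a good solution.** The next lemma shows that a good solution must correlate with a link far along the chain.

**Lemma 3.** *Fix $1\le r\le CK/\log^3n$. With probability $1-o(1)$, the optimal value of (3) is at least $K/2$, and every feasible $Y$ satisfies*
$$\langle y_0,Y\rangle\le\langle a_r,Y\rangle+o(K).$$

*Proof.* Condition on spikes that satisfy (4), and let $\chi=CK\log n/n$. Fix $x\in\mathbb R^K$ and let $z=\sum_\tau x_\tau(y_{\tau-1}+a_\tau)$. By Lemma 2, its coefficients are $(\alpha,\beta)=(2x,0)+O(\Lambda\chi\|x\|)$ in $\ell_2$. So (5) gives
$$\|S^{-1}z\|\le C(\Lambda^{-1}+\Lambda\chi)\|x\|\le C\log n\sqrt{K/n}\,\|x\|.$$

Let $\mathcal P$ be the span of the matrices $\hat p$. Since $\dim\mathcal P=o(D)$, with probability $1-o(1)$ the projection from $V_0$ onto $\mathcal P$ has all $\dim\mathcal P$ singular values at least $1/2$. Write the shortest preimage of $S^{-1}z$ as $S^{-1}z+z'$. Then $\|z'\|\le2\|S^{-1}z\|$, and by symmetry the direction of $z'$ is uniform in $\mathcal P^\perp$.

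A standard Gaussian in $\mathcal P^\perp$ has operator norm $O(\sqrt n)$ and Frobenius norm of order $n$ with probability $1-o(1)$. Also, $S$ fixes $\mathcal P^\perp$ pointwise. Hence
$$z+z'\in V,\qquad\|z'\|_{op}\le C\log n\sqrt K\,\|x\|/n.\tag{7}$$

Take $x_\tau=K+1-\tau$. Then $\|z'\|_{op}=o(1)$ and
$$z=Ky_0+\sum_{l=1}^K\big[(2K+1-2l)\hat p_l-\hat q_l\big].$$
So $-(2+o(1))I\preceq z\preceq CK\,I$ and $\langle y_0,z\rangle=(2+o(1))K$. The matrix $(z+z')/3$ proves the first claim.

The dual version of (7), applied to $\sum_{\tau\le r}(y_{\tau-1}-a_\tau)$, gives
$$y_0+2\sum_{l=1}^{r-1}\hat q_l-a_r+u'\in V^\perp,\qquad\|u'\|_{op}\le C\log n\sqrt{Kr}/n.$$
A feasible $Y$ is orthogonal to this matrix, and has $\langle\hat q_l,Y\rangle\ge-1$ and $\|Y\|_*\le2n$. Therefore $\langle y_0,Y\rangle\le\langle a_r,Y\rangle+2r+C\log n\sqrt{Kr}$. □

## 5 Algorithms on a Random Subspace

Fix the coins of the method. The *transcript* at time $t$ is the list of its first $t$ queries and answers. We pad the run to $T+1$ queries.

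### 5.1 Projections onto a Uniform Subspace

Let the columns of $Z$ and $U$ be the Gram-Schmidt bases of the answers and of the residuals. We use the same letters for their ranges, so $Z\subset V\subset U^\perp$. Let $\bar E$ be the orthogonal complement of both, let $\bar P$ be the projection onto $\bar E$, and let $\bar V=V\cap\bar E$.

For $Q\succ0$, define the Schur complement on $\bar E$ by
$$\langle x,\bar Qx\rangle=\min_{\zeta\in Z}\langle x+\zeta,Q(x+\zeta)\rangle.$$
The next query is equivalent to a query $(\bar Q,\bar g)$ to $\bar V$, with
$$\bar Pu=\bar Q\bar Pz-\bar g.\tag{8}$$
If $\bar g=0$, the answer is already determined, and the method can ask something else instead. So we assume $\bar g\ne0$. Then $\bar Pz$ and $\bar Pu$ are almost surely nonzero.

Write $\delta_Q(V)=\det(Q|_V)$, computed in an orthonormal basis. Then
$$\delta_Q(V)=\delta_Q(Z)\,\delta_{\bar Q}(\bar V),\qquad\delta_Q(V)=\det Q\cdot\delta_{Q^{-1}}(V^\perp).$$
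Let $\nu_A$ be the law of $A^{-1/2}V_0$. Its density with respect to the uniform law is [4]
$$(\det A)^{d/2}\delta_A(V)^{-d}.\tag{9}$$

**Lemma 4.** *Let $V$ be uniform. Given the transcript, $\bar V$ has density proportional to $\Delta(V)=\prod_{i\le t}\delta_{Q_i}(V)$ with respect to the uniform law.*

*Proof.* First let $t=1$. Under $\nu_Q$, the subspace is uniform for the inner product $Q$. The $Q$-isometries that fix $Q^{-1}g$ and $z$ act transitively on the subspaces with answer $z$. So under $\nu_Q$ the conditional law of $\bar V$ is $\nu_{\bar Q}$, whose density is proportional to $\delta_Q(V)^{-(d-1)}$. By (9), passing from $\nu_Q$ to the uniform prior multiplies this by $\delta_Q(V)^d$. For larger $t$, apply this case in $\bar E$ and use induction. □

**Lemma 5.** *Let $V$ be uniform, and let $z,u$ be the next columns of $Z,U$. Given the transcript at time $t$, the vector $(z+u)/\sqrt2$ has density at most $D^{C(t+1)}$ on the unit sphere of $\bar E$.*

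*Proof.* **The case $t=0$.** For a closed convex cone $\mathcal C$, let $z(\mathcal C)$ minimize the query's objective over $\mathcal C$. Let $\mathcal C$ be polyhedral, let $O$ be a uniform orthogonal map, and take a $d$-dimensional face. Its rotated span is a uniform subspace $V$.

Given $V$, the face and its normal cone are rotated independently inside $V$ and $V^\perp$. Consider the event that $z(V)$ lies in the relative interior of the face and the negative residual lies in the normal cone. Its conditional probability is the product of the two solid angles, and on this event $z(O\mathcal C)=z(V)$. These events are disjoint for different faces, and the products sum to the conic intrinsic volume $\mathrm v_d(\mathcal C)$. Hence
$$\mathrm v_d(\mathcal C)\cdot\mathrm{Law}(z(V))\le\mathrm{Law}(z(O\mathcal C)).$$

By polyhedral approximation, this also holds for $\mathcal C=\{x:\langle e,x\rangle\ge\|x\|/\sqrt2\}$, with $e$ a unit vector. For this cone [2, Appendix D],
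$$\mathrm v_d(\mathcal C)=2^{-d}\binom{d-1}{(d-1)/2}\ge c/\sqrt d.$$
The cone is self-dual, so the minimizer and its residual are orthogonal elements of $O\mathcal C$. If both are nonzero, their normalized versions sum to $\sqrt2\,Oe$. Since $Oe$ is uniform, the density is at most $C\sqrt d$.

**The case $t\ge1$.** Let $\delta$ be the determinant factor of the new query. Let $\mathbb E$ and $\mathbb E'$ be uniform averages over the subspaces consistent with $t$ and $t+1$ answers. By Lemma 4, the law of the new answer differs from its law for uniform $\bar V$ by the factor
$$\frac{\mathbb E'[\Delta\delta]}{\mathbb E'\Delta\ \mathbb E'\delta}\cdot\frac{\mathbb E'\Delta}{\mathbb E\Delta}.$$
We bound each fraction by $D^{Ct}$.

For the second fraction, fix a subspace $V'$ of dimension $d-1$. The function $\Delta(V'\oplus\mathbb Rx)$ is a product of $t$ positive quadratic forms in the unit vector $x\perp V'$. Each form is at least its norm times the square of one coordinate, and $\mathbb E\log x_1^2\ge-\log(4D)$. By Jensen's inequality, the maximum over $x$ is at most $(4D)^t$ times the mean. So prescribing one vector of $V$ multiplies the mean of $\Delta$ by at most $(4D)^t$. By duality, the same holds for one vector of $V^\perp$.

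For the first fraction, represent the remaining subspace as the span of a Gaussian matrix $M$. Replace each factor by $\det(M^T\bar Q_iM)$. This multiplies it by $\det(M^TM)$, which is independent of the span, so the fraction can only increase.

By Cauchy-Binet, each new factor is a positive combination of variables distributed as a product $\prod_i\chi_i^2$ of independent chi-square variables. Normalize a factor $\delta$ to have mean one. Convexity and the chi-square moments give, for integers $k\ge1$,
$$\mathbb E'\delta^k\le(eD)^{k^2},\qquad\mathbb E'\log\delta\ge-2\log(eD).$$
Hence $\mathbb E'\Delta^2\le(eD)^{4t^2}$ and $\mathbb E'\Delta\ge(eD)^{-2t}$. Interpolation gives $\|\Delta\|_{L^{1+1/t}}\le D^{Ct}\,\mathbb E'\Delta$. Also $\|\delta\|_{L^{t+1}}\le(eD)^{t+1}$. Hölder's inequality finishes the proof. □

**Lemma 6.** *If $V\sim\nu_A$ and $\det A=1$, the likelihood of a transcript is*
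$$[\delta_A(Z)\,\delta_{A^{-1}}(U)]^{-(d-t)/2}\,\Phi(A).$$
*If $A,A'$ have spectra in $[n^{-2},n^2]$ and $\mathrm{rank}(A-A')\le r$, then $|\log\Phi(A)-\log\Phi(A')|\le Crt\log n$.*

*Proof.* By Lemma 4, the likelihood is proportional to the uniform average of $\delta_A(V)^{-d}\Delta(V)$ over $\bar V$. Apply (9) in $\bar E$, with $\det\bar A=\delta_{A^{-1}}(U)/\delta_A(Z)$. This gives the formula, with
$$\Phi(A)\propto\mathbb E_{\nu_{\bar A}}[\Delta(V)\delta_A(V)^{-t}]\propto\delta_A(Z)^{-t}\ \mathbb E\prod_{i\le t}\det(M^T\bar Q_iM).$$
Here $M$ has $d-t$ independent $\mathcal N(0,\bar A^{-1})$ columns. The second step holds because $\det(M^T\bar AM)$ has a fixed law and is independent of the span of $M$.

The factor $\delta_A(Z)^{-t}$ changes by at most $n^{Crt}$. The covariances $\bar A^{-1}$ and $\bar A'^{-1}$ differ by rank at most $r$. After simultaneous diagonalization, we pass from one to the other by scaling at most $r$ rows of $M$, each by some $\lambda\le n^2$.

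Consider one such row, and condition on everything except its length $R$. Each determinant has the form $\|\omega_0+R\omega_1\|^2$, since the wedge product of the columns is affine in $R$. Put $b=\|\omega_0\|+\|\omega_1\|$. The variable $R$ has bounded density and mean at most $\sqrt D$, so
$$\|\omega_0+\lambda R\omega_1\|\le(1+\lambda R)b,\qquad\mathbb E\log\|\omega_0+R\omega_1\|\ge\log b-C\log n.$$
By Jensen's inequality, scaling the row multiplies the expected product by at most $n^{Ct}$. Exchanging $A$ and $A'$ gives the other direction. □

### 5.2 A Reference Measure for One Spike

Let $\lambda_i^{sc}$ be the $n$ quantiles of the semicircle law on $[-2,2]$. Call a list $H$ of at most $T+1$ elements of $E$ *semicircular* if, for every unit $\eta$, the ordered eigenvalues $\lambda_i$ of $\sqrt{2/n}\,H\eta$ satisfy
$$\max_i|\lambda_i|\le4,\qquad\sum_i|\lambda_i-\lambda_i^{sc}|\le2K.\tag{10}$$
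For such $H$ and $\|\theta\|\le s\log n$, define
$$m(p)=e^{\|H^T\hat p\|^2/2},\qquad A_\theta=\Big(1+\frac{2\|\theta\|^2}n\Big)I-\frac2nH\theta,\qquad\phi_\theta(p)=\frac{(\det A_\theta)^{1/2}}{(p^TA_\theta p)^{n/2}}.$$
We have $\|A_\theta-I\|_{op}\le C\|\theta\|/\sqrt n$. The function $\phi_\theta$ is the density of $\zeta/\|\zeta\|$ for $\zeta\sim\mathcal N(0,A_\theta^{-1}/n)$.

The *grid* is the set of $\theta\in n^{-7}\mathbb Z^t$ with $\|\theta\|\le s\log n$. It has $n^{O(T)}$ points. For an $n\times n$ matrix $B$ and $r\ge1$, put
$$\mathrm{err}_r(B)=\frac1n\Big(\frac r{\sqrt n}\|B\|_*+\sqrt r\|B\|+r\|B\|_{op}\Big)\le\frac{3r}n\|B\|.$$

**Lemma 7.** *Let $H$ be semicircular.*

*(a) We have $\phi_\theta\le e^{CK}m$. If $\|\theta-H^T\hat p\|\le1/n$, then $m(p)\le e^{CK}\phi_\theta(p)$.*

*(b) Let $J\le r\le s$ and fix $B$. Under $m(p)\,dp$, the set $\{\|H^T\hat p\|\le r\}$ has measure at most $e^{CK}$. Outside a subset of measure $e^{-J}$, its elements satisfy*
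$$|p^TBp-\mathrm{Tr}B/n|\le C\,\mathrm{err}_r(B).$$
*If $B\in E$ and $H^TB=0$, the right side may be replaced by $CJ\|B\|/n$.*

*Proof.* For $0\le\varrho<1$, the semicircle average of $\log(1+\varrho^2-\varrho x)$ is $\varrho^2/2$, as one sees by setting $x=2\cos\varphi$ and expanding in a cosine series. So (10) gives $\log\det A_\theta=\|\theta\|^2+O(K)$.

Put $b=H^T\hat p$. Then $p^TA_\theta p=1+\frac2n\langle\theta,\theta-b\rangle$, and expanding the logarithm gives
$$\log\phi_\theta(p)=\tfrac12\|b\|^2-(\tfrac12+o(1))\|b-\theta\|^2+O(K).$$
This proves (a).

On the set in (b), part (a) bounds $m$ by $e^{CK}\sum_\theta\phi_\theta$, summed over grid points of norm at most $r+1$. This gives the total measure. For each such $\theta$, apply Hanson-Wright with $x=2J$ to $\zeta^TB\zeta$ and to $\|\zeta\|^2$. Their means are
$$\mathrm{Tr}B/n+O(r\|B\|_*/n^{3/2})\quad\text{and}\quad1+O(r/\sqrt n),$$
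which gives the stated deviation.

For the last claim, $A_\theta^{-1}=2I-A_\theta+O(s^2/n)$ in operator norm, and $B$ is orthogonal to $2I-A_\theta$. So the mean of $\zeta^TB\zeta$ is $O(s^2\|B\|/n^{3/2})$, which is $O(J\|B\|/n)$ by (2). □

### 5.3 Resampling

We return to $V=SV_0$. Write $S=OS^{[f]}$. A query $(Q,g)$ to $V$ is the query $(O^TQO,O^Tg)$ to $S^{[f]}V_0$, with answer $O^{-1}z$ and residual $O^Tu$. We call this the transcript at *level* $f$. It is determined by the original transcript and the links of depth at most $f$.

Let $Z,U$ be the bases at level $f$, and put
$$H=\sqrt d\,(Z+U),\qquad G=\sqrt d\,(Z-U).$$
Then $H^TH=G^TG=DI$ and $H^TG=0$. For each bond define
$$\begin{aligned}o_\tau&=\|[H,G]^Ty_{\tau-1}\|+\|[H,G]^Ta_\tau\|,\\ e_\tau&=(H^Ta_\tau-G^Ty_{\tau-1},\ \ H^Ty_{\tau-1}-G^Ta_\tau),\qquad r_\tau=\tfrac\Lambda2\|e_\tau\|.\end{aligned}$$
Expanding the definition gives
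$$\|e_\tau\|^2=D\|Z^T(y_{\tau-1}-a_\tau)\|^2+D\|U^T(y_{\tau-1}+a_\tau)\|^2.\tag{11}$$
So when $\sqrt DZ$ and $\sqrt DU$ are peeled, $o_\tau$ controls the $\alpha$ entries of $\mathbf b^0$ and $r_\tau$ controls the $\beta$ entries.

For a spike $p$ of depth greater than $f$, let $\mathcal B_p$ be the set of products of at most nine factors from this list:

- unit elements in the span of $Z$ and $U$;
- $p'p'^T$ for another spike $p'$, or the sum of all these matrices;
- $A_\theta^{\pm1/2}$, or a derivative of $A_\theta^{-1/2}$ in a unit direction, with $\|\theta\|\le s\log n$.

Call $p$ *typical* if
$$|p^TBp-\mathrm{Tr}B/n|\le\mathrm{err}_s(B)+n^{-3}\quad\text{for all }B\in\mathcal B_p.$$
The family has $O(T)$ real parameters. It is $n^{O(1)}$-Lipschitz in them and in $(Z,U)$. So it has a net of size $n^{O(T)}$ at any inverse polynomial precision. By Hanson-Wright, a fresh uniform vector in place of $p$ is typical with probability at least $1-e^{-J}$.

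The state at time $t$ is *good at level $f$* if (4) holds and

- **(G1)** $H$ is semicircular;
- **(G2)** $o_\tau\le s$ and $r_\tau\le\sqrt s$ for all bonds of depth at least $f$;
- **(G3)** all spikes of depth greater than $f$ are typical.

**The underlying noise.** Removing all of $S$ gives a transcript for $V_0$, with bases $Z_0,U_0$. Let $\gamma_t$ be column $t$ of $\sqrt d(Z_0+U_0)$. Define $\xi_t$ by rescaling $\gamma_t$ to an independent $\chi_{D-2t+2}$ length, and adding an independent standard Gaussian in the span of the earlier columns of $Z_0,U_0$. By Lemma 5,
$$\mathrm{Law}(\xi_t\mid\text{all spikes, the past})\le n^{CT}\mathcal N(0,I_E).\tag{12}$$

Let $\Omega$ be the event that (4) holds and

- $\|\xi_t-\gamma_t\|\le C\sqrt T$ and $|\langle\xi_t,\hat p\rangle|\le\sqrt J$ for all $t$ and all spikes $p$;
- the list $[\xi_1,\dots,\xi_{T+1}]$ satisfies (10) with $3$ and $K$ in place of $4$ and $2K$.

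**Lemma 8.** *We have $\mathbb P(\Omega)=1-o(1)$. On $\Omega$, condition (G2) implies that $H$ is semicircular, and so is $[H,\xi_{t+1}+\vartheta\hat p]$ for every spike $p$ and every $|\vartheta|\le s$.*

*Proof.* The first item follows from Gaussian tails and (12).

For the second, rigidity [10] says that the normalized Gaussian orthogonal ensemble satisfies, with probability $1-o(1)$,
$$|\lambda_i-\lambda_i^{sc}|\le n^{0.01-2/3}\min(i,n+1-i)^{-1/3}\quad\text{for all }i.$$
So for a standard Gaussian in $E$, the sum in (10) has median at most $n^{0.1}$. The sum is $\sqrt2$-Lipschitz, and the maximum is $\sqrt{2/n}$-Lipschitz. For a fixed $\eta$, the required bounds therefore fail with Gaussian probability at most $e^{-cK^2}$. This absorbs the factor $n^{CT^2}$ from (12) and a union bound over an $n^{-3}$-net of directions.

Now assume (G2). By Lemma 2, the coefficients of $\sqrt DZ\eta$ are $O(s)$ for every unit $\eta$. By (5), the Gram matrix of $(S^{[f]})^{-1}Z$ is within $O(Ks^2/D)$ of $I$ in Frobenius norm. Gram-Schmidt, which produces $Z_0$, therefore moves it by $O(Ks^2/D)$. The same holds for $U$.

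Hence $(H-[\xi_1,\dots,\xi_t])\eta$ is the sum of a matrix of norm $o(K)$ and a combination of the $\hat p$ with coefficients $O(s)$. The combination has operator norm $O(s)$ and nuclear norm $O(Ks)$. The term $\vartheta\hat p$ is of the same kind. The eigenvalue inequalities of Weyl and Lidskii give (10). □

The next lemma is the main step. It bounds the posterior law of a deep spike by the reference measure, with a factor that does not grow with time.

**Lemma 9.** *Fix a time and a level $f$. Let $p$ be a spike in a link $l$ of depth at least $f+2w$. For every nonnegative function $\psi$ of the spikes and the transcript,*
$$\mathbb E\big[\mathbf 1_{\rm good}\,e^{r_l^2/4}\,\psi\big]\le e^{CK\log n}\,\sup\int_{\|H^T\hat p\|\le s}\psi\,m(p)\,dp.$$
*The supremum is over the other spikes and the transcripts for which $H$ is semicircular.*

*Proof.* Condition on the transcript and the links of depth at most $f$. Let $\mu$ be the posterior density of the remaining spikes, and let $x$ be a good configuration. We will replace $p$ by a fresh vector and then repair the nearby bonds.

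**Step 1: moving a spike.** Let $q$ be typical and fix a base point $\theta$. Put
$$M=A_{\theta'}^{-1/2}A_\theta^{1/2},\qquad q'=Mq/\|Mq\|.$$
The map $q\mapsto q'$ carries $\phi_\theta$ to $\phi_{\theta'}$, so its Jacobian is $\phi_\theta(q)/\phi_{\theta'}(q')$.

Let $\varepsilon=s\log n/\sqrt n=o(1)$, and let $\partial$ be the derivative in $\theta'$ along a unit vector $\eta$. In operator norm,
$$M=I+O(\varepsilon),\qquad\partial M=H\eta/n+O(\varepsilon/\sqrt n)=O(n^{-1/2}).$$
Let $W$ lie in the span of $Z$ and $U$, with $\|W\|=\sqrt D$. Typicality and $\|W\|_*\le n^{3/2}$ give
$$q^TM^TWMq=O(\varepsilon\sqrt n),\qquad2q^TM^TW(\partial M)q=\langle W,H\eta\rangle/D+O(\varepsilon).$$
By the quotient rule,
$$\partial(H^T\hat q')=\eta+O(\varepsilon),\qquad\partial(G^T\hat q')=O(\varepsilon).\tag{13}$$

**Step 2: repairing the chain.** We use the following procedure.

**Algorithm 1: Resampling one spike**

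1. Inputs: the good configuration $x$ and a typical replacement $\tilde p$ for $p$.
   - Replace $p$ by $\tilde p$, with base point $\theta=0$.
   - For every other spike $q$ within distance $w$ of link $l$, take as base point the grid point nearest to $H^T\hat q$.
   - Start each of these spikes at $\theta'=\theta$.
   - Set the targets $e^*_l=e^*_{l+1}=0$, and $e^*_\tau=e_\tau(x)$ for all other bonds.
2. Iteration: repeat $w$ times, for all bonds simultaneously.
   - Subtract the first component of $e_\tau-e_\tau^*$ from $\theta'(p_\tau)-\theta'(q_\tau)$.
   - Subtract the second component from $\theta'(p_{\tau-1})+\theta'(q_{\tau-1})$.
   - Recompute the spikes as in Step 1.
3. Round each $\theta'$ to the grid, and output the resulting configuration $x'$.

Initially, the mismatch $e_\tau-e^*_\tau$ is $O(s)$ on two bonds and zero elsewhere. By (13), each round multiplies its maximum norm by $O(\varepsilon)$. Its support spreads by one bond per round. So all $\theta'$ stay $O(s)$, only links within distance $w$ move, and the final mismatch is $O(n^{-6})$.

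Thus $x'$ has $o_\tau=O(s)$ and $r_\tau\le\sqrt s+1$ on all bonds of depth at least $f$. Its coherence is $O(ws/n)\le\kappa$. To see this, apply typicality to $M^T(\sum q q^T)M$, summed over the other spikes, and to $M^TM_1qq^TM_1^TM$ when $q$ is moved by $M_1$. Each gives a bound $O(s/n)$. For pairs that involve $\tilde p$, use the typicality of $\tilde p$.

**Step 3: comparing likelihoods.** Only $O(w)$ bonds differ between $x$ and $x'$. By Lemmas 2 and 6, $\log\Phi$ changes by $O(wT\log n)=O(K)$.

Peel the columns of $\sqrt DZ$ and $\sqrt DU$, so that the coefficients are vectors in $\mathbb R^t$. In both configurations, (6) shows that the $\alpha$ entries are $O(s)$, the $\beta$ entries are $O(\sqrt s)$, and the entries of $\mathbf d=\mathsf N\mathbf b$ are $O(\kappa s)$. By (5),
$$\delta_A(Z)=\det\Big(I+\frac{1-\Lambda^{-2}}D\sum_\tau(\beta_\tau\beta_\tau^T-\alpha_\tau\alpha_\tau^T)\Big),\tag{14}$$
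and dually for $U$.

The matrices $\mathsf N$ and $\mathsf N'$ differ in $O(w)$ rows and columns. Writing $\|\cdot\|_1$ for the sum of the norms of the entries, we get
$$\|\mathbf d'-\mathbf d\|_1\le Cw\kappa s+C\kappa(ws+\Lambda\|\mathbf d'-\mathbf d\|_1).$$
Hence $\|\mathbf d'-\mathbf d\|_1=O(w\kappa s)$.

The matrix in (14) is within $O(Ks^2/D)$ of $I$, and it changes by $O(ws^2/D)$ in nuclear norm. Linearizing $\log\det$ therefore changes the log-likelihood ratio by $O(wKs^4/D)=O(K)$. This gives
$$\log\frac{\mu(x)}{\mu(x')}=\frac14\sum_\tau\Big[\|\alpha_\tau\|^2+\|\alpha^*_\tau\|^2-\|\beta_\tau\|^2-\|\beta_\tau^*\|^2\Big]_{x'}^{x}+O(wK),$$
where the bracket means the value at $x$ minus the value at $x'$.

Replacing $\mathbf b$ by $\mathbf b^0$ in this difference costs $O(w\kappa s^2+w\Lambda\kappa s^{3/2})=O(wK)$. Here we use the entrywise bound on $\mathbf d$ for changed bonds, and the bound on $\|\mathbf d'-\mathbf d\|_1$ for the others. The unchanged bonds then cancel.

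For a changed bond, Lemma 2, (11) and (2) show that the expression in the bracket equals
$$\|H^Ty_{\tau-1}\|^2+\|H^Ta_\tau\|^2-r_\tau^2+O(K).$$
For each link $j$ we have $\frac14(\|H^Ty_j\|^2+\|H^Ta_j\|^2)=\log(m(p_j)m(q_j))$. By the choice of targets, it follows that
$$\mu(x)\,e^{r_l(x)^2/4}\le e^{CwK}\mu(x')\prod_q\frac{m(q)}{m(q')}.\tag{15}$$
The product is over the spikes $q$ of $x$ within distance $w$ of link $l$, and $q'$ is the corresponding spike of $x'$.

**Step 4: integrating.** For each fixed choice of the grid points $(\theta,\theta')$, the map $\Psi:(\tilde p,x_{-p})\mapsto x'$ is a bijection of a product of spheres. Here $x_{-p}$ denotes the spikes other than $p$. There are $n^{O(wT)}$ such maps. By Lemma 7(a), and since $\phi_0=1$, (15) gives
$$\mu(x)\,e^{r_l(x)^2/4}\le e^{CwK}\,m(p)\sum_\Psi\mu(\Psi(\tilde p,x_{-p}))\,\mathrm{Jac}\,\Psi(\tilde p,x_{-p}).$$

Multiply by $\psi$ and integrate over good $x$ and typical $\tilde p$. On the left, the typical $\tilde p$ have measure at least $1/2$. On the right, integrate over $p$ first, noting that (G2) implies $\|H^T\hat p\|\le s$. Each summand then integrates to at most one. □

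## 6 Computational Complexity

### 6.1 Progress of One Projection

**Lemma 10.** *Fix a time $t\le T$ and a level $f$. Each failure probability below refers to the intersection with $\Omega$ and with the event that the state is good.*

*(a) Except with probability $e^{-cJ}$, all bonds of depth at least $f+2w$ have $o_\tau\le CJ$ and $r_\tau\le\sqrt J$.*

*Intersect also with the event in (a), and let $p$ be a spike of depth greater than $f+2w$.*

*(b) Fix $\vartheta=O(J)$. Let the matrix $B$ be a function of the transcript, the other spikes and $h=\xi_{t+1}+\vartheta\hat p$. Except with probability $e^{-J/2}$,*
$$|p^TBp-\mathrm{Tr}B/n|\le C\,\mathrm{err}_J(B).$$

*(c) Let the contraction $R$ on $E$ be a function of the transcript and the other spikes. Except with probability $e^{-J/2}$, we have $|\langle\hat p,R\hat p\rangle-\mathrm{Tr}R/D|\le1/\log n$.*

*Proof.* (a) Lemma 9 with $\psi=1$, Lemma 7(b) and Markov's inequality bound $r_\tau$. Next, apply Lemma 9 with the last claim of Lemma 7(b) to $B=G\eta$, for $\eta$ in a $\frac12$-net. This gives $\|G^T\hat p\|\le CJ$ for all spikes of depth at least $f+2w$. Since $\|e_\tau\|=O(1)$, the definition of $e_\tau$ then bounds $H^Ty_{\tau-1}$ and $H^Ta_\tau$.

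(b) By (12) and Lemma 9, we may integrate against $m(p)\,dp\ \mathcal N(d\xi)$ at a cost of $e^{CK\log n}$. Changing the variable from $\xi$ to $h$ gives
$$m(p)\,dp\ \mathcal N(d\xi)\le C\,e^{\|[H,h]^T\hat p\|^2/2}\,dp\ \mathcal N(dh).$$
On our event, $[H,h]$ is semicircular by Lemma 8, and $\|[H,h]^T\hat p\|\le CJ$. For each fixed $h$, apply Lemma 7(b) to $[H,h]$ with $r=CJ$.

(c) For uniform $p$, the matrix $\hat p$ is isotropic in $E$. So $\langle\hat p,R\hat p\rangle$ has mean $(1-1/n)\mathrm{Tr}R/D$, and it is $O(1)$-Lipschitz in $p$. The exceptional set has uniform measure at most $e^{-cn/\log^2n}$. Now use Lemma 9 and $m\le e^{s^2/2}$. □

**Lemma 11.** *Let $t<T$ and $f\le4wT$. The probability that $\Omega$ holds, the state at time $t$ is good at level $f$, and the state at time $t+1$ is not good at level $f+4w$, is at most $e^{-cJ}$.*

*Proof.* Assume the conclusion of Lemma 10(a). We will apply parts (b) and (c) to $n^{O(K)}$ choices in total, which a union bound allows.

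Let $z_0,u_0$ be the new columns of $Z_0,U_0$. Write $\xi=\xi_{t+1}$ and
$$\gamma^\pm=\sqrt d\,(z_0\pm u_0),\qquad h_j^\pm=\sqrt d\,\big(S^{[j]}z_0\pm(S^{[j]})^{-T}u_0\big),$$
for levels $f+2w\le j\le f+4w$.

Let $\alpha_\tau,\beta_\tau,\alpha_\tau^*,\beta_\tau^*$ be the coefficients of $\sqrt dS^{[j]}z_0$ and $\sqrt d(S^{[j]})^{-T}u_0$. For a bond of depth at least $j$, they do not depend on $j$. Let $\rho_\tau$ be the sum of their absolute values, and let $\Sigma_j$ be the sum of $\rho_\tau$ over the bonds of depth at least $j$. Lemma 2 gives $\Sigma_j\le n^3$. By (5),
$$h_j^+=\gamma^++\sum_p\vartheta_p\hat p,\qquad\|h_j^\pm\|\le C(n+\Sigma_j).\tag{16}$$
Here $|\vartheta_p|$ is at most $C$ times the sum of $\rho_\tau$ over those bonds of depth at least $j$ that contain $p$.

**Step 1: the form of the answer.** Use the notation of (8) at level $j$. The vectors $\bar P(h_j^+\pm h_j^-)$ are positive multiples of $\bar Pz$ and $\bar Pu$. So for some $\lambda>0$,
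$$h_j^-=R_\lambda h_j^++b,\qquad R_\lambda=\big(2(I+\lambda\bar Q)^{-1}-I\big)\bar P,\qquad b\in\mathrm{span}(Z,U,g_\lambda),\tag{17}$$
where $g_\lambda$ is the unit vector along $(I+\lambda\bar Q)^{-1}\bar g$. The operator $R_\lambda$ is a contraction, so $\|b\|\le C(n+\Sigma_j)$.

In an eigenbasis of $\bar Q$, the entries of $R_\lambda$ are monotone in $\lambda$. The squared entries of $g_\lambda$ are rational functions of degree $O(D)$, so each has $O(D)$ monotone pieces. The curve $(R_\lambda,g_\lambda)$ therefore has length $n^{O(1)}$, whatever the condition number of $Q$.

We may thus take $\lambda$ from a net of size $n^{O(1)}$, with a negligible error in (17). The net depends only on the transcript and the links of depth at most $j$. Write $R=R_\lambda$.

**Step 2: $R$ has small trace.** Let $\Pi$ project onto the orthogonal complement of $Z$, $U$, $g_\lambda$, all $\hat p$ and all $R\hat p$. Its corank is $O(K)$. By (16) and (17), $\Pi\gamma^-=\Pi R\gamma^+$. Since $\langle\gamma^+,\gamma^-\rangle=0$ and $\|\xi-\gamma^+\|\le C\sqrt T$,
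$$|\langle\xi,\Pi R\xi\rangle|\le Cn\big(\|(I-\Pi)\xi\|+\sqrt T\big).$$

By (12) and Hanson-Wright, except with probability $e^{-J/2}$, every net point satisfies
$$\|(I-\Pi)\xi\|\le C\sqrt J,\qquad|\langle\xi,\Pi R\xi\rangle-\mathrm{Tr}(\Pi R)|\le Cn\sqrt J.$$
Hence $\mathrm{Tr}R=o(D)$. By Lemma 10(c), $\langle\hat p,R\hat p\rangle=o(1)$ for every spike of depth greater than $j$.

**Step 3: decay along the chain.** For such a spike $p$, apply Lemma 10(b) with $\vartheta=0$. Take for $B$ the matrix $R\xi$, each $R\hat p'$ with $p'\ne p$, and a net of the unit sphere of $\mathrm{span}(Z,U,g_\lambda)$. Then (16) and (17) give
$$|\langle\hat p,h_j^-\rangle|\le o(1)|\vartheta_p|+CJ(1+\Sigma_j/n).\tag{18}$$

By (4) and (5), the following identities hold up to $O(\Sigma_j\log n/n)$:
$$\begin{aligned}\langle c_\tau,h_j^-\rangle&=\alpha_\tau-\beta_\tau^*/\Lambda,&\langle v_\tau,h_j^-\rangle&=\beta_\tau/\Lambda-\alpha_\tau^*,\\ \langle c_\tau,\gamma^+\rangle&=\alpha_\tau/\Lambda+\beta_\tau^*,&\langle v_\tau,\gamma^+\rangle&=\beta_\tau+\alpha_\tau^*/\Lambda.\end{aligned}\tag{19}$$
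On $\Omega$, the inner products with $\gamma^+$ are $O(\sqrt J)$. So every bond of depth greater than $j$ satisfies
$$\rho_\tau\le o(1)\max_{|\sigma-\tau|\le1}\rho_\sigma+CJ(1+\Sigma_j/n).\tag{20}$$

Sum (20) over these bonds. Since $KJ=o(n)$, this gives $\Sigma_{j+1}\le\Sigma_j/2+n$, and hence $\Sigma_{f+3w}\le3n$. Now fix $j=f+3w$ and iterate (20) $w$ times. Together with the second line of (19), this shows that at depth at least $f+4w$,
$$|\alpha_\tau|+|\alpha_\tau^*|\le CJ,\qquad|\beta_\tau|+|\beta_\tau^*|\le C\sqrt J.\tag{21}$$

**Step 4: the new state is good.** Work at level $j=f+4w$. By Lemma 10(a) and (6), the bounds (21) also hold for unit combinations of the old columns of $\sqrt dZ_0$ and $\sqrt dU_0$. Here we use that peeling changes their norms by a factor $1+o(1)$, by (5). So (21) holds for unit combinations of all $t+1$ columns.

Applying (5), (6) and (11) again gives $o_\tau\le CJ$ and $r_\tau\le C\sqrt J$. Since $s=J\log n$, condition (G2) holds. Lemma 8 then gives (G1).

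For (G3), the new columns of $Z$ and $U$ are the normalizations of $\bar P(h_j^+\pm h_j^-)$. These vectors have norm at least $\sqrt d$, because the Gram matrices of $S^{[j]}Z_0$ and $(S^{[j]})^{-T}U_0$ are $I+o(1)$.

The Gaussian added in the definition of $\xi$ has norm $O(\sqrt T)$. By (5) and (21), it differs from an element of the kernel of $\bar P$ by a combination of the $\hat p$ with coefficients $O(1)$. So (16) and (17) give
$$\bar Ph_j^+=\varrho\,\bar P\Big(\xi+\sum_p\vartheta'_p\hat p\Big),\qquad\bar Ph_j^-=R_\lambda h_j^++\sigma g_\lambda,$$
with $\varrho=1+o(1)$, $|\vartheta_p'|\le CJ$ and $|\sigma|\le Cn$.

Round these $O(K)$ scalars to a sufficiently fine inverse polynomial precision. Fix a spike $p$ of depth greater than $j$. For each of the $n^{O(K)}$ rounded choices, the approximate new columns are functions of the old transcript, the other spikes and $\xi+\vartheta_p'\hat p$. The same is true of a net of the resulting family $\mathcal B_p$. Apply Lemma 10(b) to all these matrices. Since $C\,\mathrm{err}_J\le\mathrm{err}_s$, the spike $p$ is typical. □

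### 6.2 The Lower Bound

*Proof of Theorem 1.* Property 1 is immediate from (3).

At time $0$, the state is good at level $0$ with probability $1-o(1)$. By Lemmas 8 and 11, with probability $1-o(1)$ the event $\Omega$ holds and the state at time $T$ is good at level $4wT$.

Let $r=4wT+2w+1=O(K/\log^3n)$. The output $Y$ is a function of the transcript and link $0$. If it is feasible, then $\|Y\|^2\le\|Y\|_*\|Y\|_{op}\le2n^{3/2}$. Lemma 10(b), applied to $p_r$ and $q_r$, gives with probability $1-o(1)$
$$|\langle a_r,Y\rangle|\le CJ\|Y\|/n=o(K).$$
By Lemma 3, the output has value $o(K)$, while the optimal value is at least $K/2$. Its relative error is therefore $1-o(1)$.

All estimates are uniform in the coins of the method, and $T\ge c\sqrt N/\log^{14}N$. □

### 6.3 Peng-Wei SDP

The Peng-Wei SDP for $N$ points and $k$ clusters minimizes $\langle L,X\rangle$ subject to $X\succeq0$, $X\ge0$, $X\mathbb 1=\mathbb 1$ and $\mathrm{Tr}X=k$. The methods of [8, 13] start from
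$$F_{N,k}=\frac{k-1}{N-1}I+\frac{N-k}{N^2-N}\mathbb 1\mathbb 1^T.$$

**Corollary 12.** *Fix $k\ge2$ and let $N=2n+1$. The lower bound of Theorem 1 holds for the Peng-Wei SDP with a graph Laplacian $L$, starting point $F_{N,k}$, and additional linear equality constraints accessed through projections.*

*Proof.* Let $B$ be an isometry from $\mathbb R^{2n}$ onto $\mathbb 1^\perp$. Impose the linear constraints
$$X=F_{N,k}+\frac{k-1}{N-1}B\,\mathrm{blockdiag}(Y,-Y/\sqrt n)B^T,\qquad Y\in V,$$
and take
$$L=NI-\mathbb 1\mathbb 1^T-\tfrac12B\,\mathrm{blockdiag}(y_0,0)B^T.$$
This matrix has zero row sums and nonpositive off-diagonal entries, so it is a graph Laplacian. The objective is a constant minus a positive multiple of $\langle y_0,Y\rangle$.

The row sum and trace constraints hold automatically, and $X\succeq0$ is equivalent to feasibility in (3). It remains to check $X\ge0$ for the solution built in Lemma 3.

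With probability $1-o(1)$, every spike has inner product $O(\sqrt{\log n/n})$ with each half of each row of $B$. So the entries of $B\,\mathrm{blockdiag}(Y,-Y/\sqrt n)B^T$ are $O(K^2\log n/n)=o(1)$, and $X\ge0$. The optimal value of $\langle y_0,Y\rangle$ is still at least $K/2$, and the proof of Theorem 1 applies. □

## 7 Conclusion

Up to logarithmic factors, $\sqrt N$ weighted projections are necessary and sufficient for the class of SDPs in Theorem 1, with or without randomization. The same lower bound holds for the Peng-Wei SDP with side constraints.

The theorem counts projections. It does not bound the arithmetic cost of methods that read the constraint matrix or reuse work between iterations. It also does not apply to the Peng-Wei SDP without side constraints, whose subspace is known in advance.

Two questions remain. The power of $\log N$ is surely not optimal. The proof also needs each spike to carry about $n$ bits of entropy, so it does not give the corresponding randomized bound for linear programming.
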